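\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Faster Rates for Convex-Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{ALLW18} that \textsc{Optimistic-FTL}, played against \textsc{BeTheRegularizedLeader}, solves the Frank-Wolfe game at the rate $O(1/T^2)$. Earlier proofs either bound the regret of each player or pass to a primal accelerated method. We instead add the two players' cumulative losses. The current round cancels from the sum because the game is zero-sum, and the theorem reduces to one line with two inequalities. The proof is self-contained and needs no strong convexity of the objective. The same line applies to general strongly convex games.
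\end{abstract}

\section{Introduction}

An equilibrium of a zero-sum game can be approximated by letting two online learners play each other and averaging their moves \citep{FS99}. Generic learners give an error of $O(T^{-1/2})$ after $T$ rounds. Optimistic learners, who bet that the opponent will repeat her last move, improve this to $O(1/T)$ in smooth games \citep{RS13,SALS15}. Convex minimization fits the same picture: \citet{AW17} derived the Frank-Wolfe (FW) method for $\min_{y\in\YY}f(y)$ from the game with payoff $f^*(x)-\lr{x}{y}$.

The main theorem of \citet[Section 3.1]{ALLW18} says that in this game a suitably weighted pair of learners converges at the rate $O(1/T^2)$, when $f$ is smooth and strongly convex. \citet{WA18} shortened the proof and removed the strong convexity assumption, and \citet{WAL21} developed that analysis into a general framework. All three papers bound the two regrets separately and then cancel terms between the bounds. \citet{WA18} also identified the dynamics with the accelerated method of \citet{N05}, in the form given by \citet[Algorithm 3]{T08}. The estimate-sequence analysis of that method is therefore a second route to the theorem.

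In this note we show that the theorem can be read directly from the two update rules.
\begin{enumerate}
\item We prove the $O(1/T^2)$ bound on the full duality gap, for the original dynamics and for a range of learning rates that includes the original one (Theorem~\ref{thm:main}). The whole argument is the line~\eqref{eq:line}. It uses no regret bound and no auxiliary learner.
\item We show that the same line works for strongly convex games with Lipschitz coupling, and gives a linear rate when the payoff is also strongly concave (Theorem~\ref{thm:general}). This extension is not needed for the main proof.
\end{enumerate}
The idea is to keep the sum of the two cumulative losses as a function of \emph{both} actions. Adding round $t$ does not change this function at the pair played in round $t$, so that pair is where we pass from one round to the next. The chaining is modelled on the be-the-leader argument of \citet{KV05}, and minimizing the function recovers Nesterov's invariant. Section~\ref{sec:compare} says exactly what is inherited and what is saved.

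\subsection{Preliminaries}

Fix any norm $\|\cdot\|$ on $\reals^d$.

\begin{definition}
A differentiable convex function $f:\reals^d\to\reals$ is \emph{$L$-smooth} if $f(v)\le f(u)+\lr{\nabla f(u)}{v-u}+\frac L2\|v-u\|^2$ for all $u,v$. Its \emph{conjugate} is $f^*(x):=\sup_v\,\lr{x}{v}-f(v)$.
\end{definition}

\begin{definition}
A function $\phi$ on a convex set $\K$ is \emph{$\mu$-strongly convex} if, for all $v,w\in\K$ and $\theta\in[0,1]$,
\[
\phi(\theta v+(1-\theta)w)\le\theta\phi(v)+(1-\theta)\phi(w)-\tfrac\mu2\theta(1-\theta)\|v-w\|^2 .
\]
\end{definition}

If $w$ minimizes $\phi$ over $\K$, the left side is at least $\phi(w)$. Subtracting $\phi(w)$, dividing by $\theta$ and letting $\theta\to0$ gives the usual growth bound
\begin{equation}\label{eq:growth}
\phi(w)+\tfrac\mu2\|v-w\|^2\le\phi(v)\qquad\text{for all }v\in\K .
\end{equation}

\begin{definition}
A compact convex set $\K$ containing $0$ has \emph{gauge} $\gamma_\K(y):=\inf\{c>0:y\in c\K\}$. Following \citet{ALLW18}, we call $\K$ a \emph{$\beta$-Gauge set} if $\gamma_\K^2$ is $\beta$-strongly convex.
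\end{definition}

\section{Following Leaders to Solve Games}

\subsection{The two algorithms}

Let $\XX$ be convex and let $\YY$ be convex and compact. The payoff $g:\XX\times\YY\to\reals$ is convex in $x$ and concave in $y$. A pair $(\hat x,\hat y)$ is an \emph{$\epsilon$-equilibrium} if $g(\hat x,y)-g(x,\hat y)\le\epsilon$ for all $x\in\XX$ and $y\in\YY$.

Fix weights $\alpha_t>0$ with partial sums $A_t:=\sum_{s=1}^t\alpha_s$, a learning rate $\eta>0$, and a lower semicontinuous, $\beta$-strongly convex regularizer $R:\YY\to\reals$. Play starts from $y_0:=z:=\argmin_{y\in\YY}R(y)$.\footnote{The statement in \citet{ALLW18} leaves $y_0$ implicit. Their bound on the regret of the $y$-player uses this choice.} In round $t$, the $x$-player moves by \textsc{Optimistic-FTL} and the $y$-player answers by \textsc{BeTheRegularizedLeader}:
\begin{align}
x_t&=\argmin_{x\in\XX}\ \sum_{s=1}^{t-1}\alpha_s\,g(x,y_s)+\alpha_t\,g(x,y_{t-1}),\label{eq:x}\\
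y_t&=\argmin_{y\in\YY}\ \frac1\eta R(y)-\sum_{s=1}^{t}\alpha_s\,g(x_s,y).\label{eq:y}
\end{align}
Note that \eqref{eq:y} also holds for $t=0$. The output after $T$ rounds is $(\bar x,\bar y):=\frac1{A_T}\sum_{t=1}^T\alpha_t(x_t,y_t)$.

\subsection{The Frank-Wolfe game}

Let $f$ be convex and $L$-smooth. The \emph{FW game} has payoff
\[
g(x,y):=f^*(x)-\lr{x}{y}.
\]
As in \citet{ALLW18}, the $x$-player may play gradients: $\nabla f(\YY)\subseteq\XX\subseteq\operatorname{dom}f^*$. By the definition of $f^*$,
\begin{equation}\label{eq:fenchel}
g(x,v)\ge-f(v),\qquad\text{with equality exactly when }x=\nabla f(v),
\end{equation}
since equality means that $v$ maximizes the concave function $\lr{x}{\cdot}-f$. So $\nabla f(u)$ is the unique best response to $u\in\YY$. Smoothness says that it is almost a best response to nearby points: for all $x\in\XX$ and $u,v\in\YY$,
\begin{equation}\label{eq:smooth}
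g(\nabla f(u),v)=-f(u)-\lr{\nabla f(u)}{v-u}\le-f(v)+\tfrac L2\|v-u\|^2\le g(x,v)+\tfrac L2\|v-u\|^2 .
\end{equation}
We use nothing else about $f$.\footnote{If $f$ is given only on $\YY$, take the supremum in $f^*$ over $\YY$. The gradient is still a best response, and the proofs are unchanged provided the $x$-player breaks ties in its favor.}

\section{Fast convergence in the FW game}

\subsection{The rate and its projection-free consequence}

\begin{theorem}\label{thm:main}
Run \eqref{eq:x} and \eqref{eq:y} on the FW game with $\alpha_t=t$ and $0<\eta\le\beta/(2L)$. Then for all $x\in\XX$ and $y\in\YY$,
\begin{equation}\label{eq:main}
g(\bar x,y)-g(x,\bar y)\le\frac{R(y)-R(z)}{\eta A_T}.
\end{equation}
In particular, $(\bar x,\bar y)$ is an $\epsilon$-equilibrium with $\epsilon=\frac{2(R(y^*)-R(z))}{\eta T(T+1)}$, where $y^*$ maximizes $g(\bar x,\cdot)$ over $\YY$.
\end{theorem}

The point $y^*$ minimizes $\lr{\sum_t\alpha_tx_t}{\cdot}$, so it is the $y$-player's best action in hindsight. \citet{ALLW18} assume in addition that $f$ is $\sigma$-strongly convex, and they take $\eta=\beta/(16L(1+L/\sigma))$. This value is admissible, and it gives
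\[
\epsilon\le\frac{32\,L\,(R(y^*)-R(z))\,(1+L/\sigma)}{\beta T^2},
\]
which is their theorem with an explicit constant. The choice $\eta=\beta/(2L)$ replaces $32(1+L/\sigma)$ by $4$.

Their projection-free corollary follows as well. We give the details in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:fw}
In the setting of Theorem~\ref{thm:main}, $f(\bar y)-f(y)\le\frac{2(R(y)-R(z))}{\eta T(T+1)}$ for every $y\in\YY$. If $\YY$ is a $\beta$-Gauge set and $R=\gamma_\YY^2$, then $R(y)-R(z)\le1$, and each round costs one gradient of $f$ and one linear optimization over $\YY$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Add the two players' cumulative losses and the regularizer:
\[
F_t(x,y):=\frac1\eta R(y)+\sum_{s=1}^t\alpha_s\big(g(x,y_s)-g(x_s,y)\big).
\]
Put $\delta_t:=L\|y_t-y_{t-1}\|^2$. For every $t\ge1$ and $x\in\XX$ we claim that
\begin{equation}\label{eq:line}
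\boxed{\;F_{t-1}(x_t,y_{t-1})+\delta_t\overset{(a)}{\le}F_{t-1}(x_t,y_t)\overset{(b)}{=}F_t(x_t,y_t)\overset{(c)}{\le}F_t(x,y_t)+\delta_t.\;}
\end{equation}
\begin{itemize}
\item[(a)] By \eqref{eq:y}, $y_{t-1}$ minimizes $F_{t-1}(x_t,\cdot)$, which is strongly convex with modulus $\beta/\eta\ge2L$. Apply \eqref{eq:growth}.
\item[(b)] The summand $s=t$ vanishes at $(x_t,y_t)$.
\item[(c)] Since $g$ is affine in $y$, the function $F_t(\cdot,y_t)$ equals $A_t\,g(\cdot,v)$ plus a constant, where $v$ is the weighted average of $y_1,\dots,y_t$. Likewise \eqref{eq:x} says that $x_t$ is the best response to $u$, the same average with $y_t$ replaced by $y_{t-1}$. Apply \eqref{eq:smooth}, noting that $A_t\frac L2\|v-u\|^2=\frac{\alpha_t^2}{2A_t}\delta_t=\frac t{t+1}\delta_t$.
\end{itemize}
Cancel $\delta_t$ in \eqref{eq:line} and chain the inequalities, taking $x=x_{t+1}$ in every round but the last:
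\[
\tfrac1\eta R(z)=F_0(x_1,y_0)\le\dots\le F_{T-1}(x_T,y_{T-1})\le F_T(x,y_T)\le F_T(x,y),
\]
where the last step is \eqref{eq:y}. By Jensen's inequality, $F_T(x,y)\le\frac1\eta R(y)+A_T\big(g(x,\bar y)-g(\bar x,y)\big)$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:compare}

\paragraph{Regret proofs.} The shortest one we know is that of \citet{WA18}. It introduces a third learner, who plays plain \textsc{FollowTheLeader}, and bounds the regret of \eqref{eq:x} in terms of that learner by induction. It then estimates the distance between the two learners. A separate regret bound for \eqref{eq:y} supplies negative terms that cancel the result, and a reduction turns regrets into an equilibrium. \citet{WAL21} obtain both regret bounds from a general lemma on optimistic learning. Our proof has no third learner and neither regret bound. The realized losses $g(x_t,y_t)$, which each regret bound has to carry, cancel in step (b).

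\paragraph{Estimate sequences.} The closest argument is that of \citet{N05} and \citet{T08}. Write $u_t,v_t$ for the points $u,v$ of round $t$. By \eqref{eq:fenchel}, the inequality $\min F_t\ge R(z)/\eta$ is their invariant
\[
A_tf(v_t)\le\min_{y\in\YY}\Big\{\sum_{s=1}^t\alpha_s\big(f(u_s)+\lr{\nabla f(u_s)}{y-u_s}\big)+\frac{R(y)-R(z)}\eta\Big\}.
\]
Related gap estimates underlie the analyses of \citet{DO19}, \citet{JRGS20} and \citet{BL26}. Thus the invariant is not new, and neither is the trade of \eqref{eq:growth} against smoothness.

What we simplify is the verification. The primal induction bounds $f(v_t)$ using the tangent at $u_t$, splits that tangent along $A_tv_t=A_{t-1}v_{t-1}+\alpha_ty_t$, returns to $f(v_{t-1})$ by convexity, and merges the remaining piece into the minimum. The conclusion must then be translated back into a statement about $(\bar x,\bar y)$. When $x$ is left free, the splitting and merging become the tautology (b), the return to $f(v_{t-1})$ becomes a substitution for $x$, and nothing needs translating. The saving here is smaller than the saving over the regret proofs. It does, however, free the induction from averaged points and tangents, which is why it carries over unchanged to the games of the next section.

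\section{Fast and linear convergence in strongly convex games}

Suppose now that $g$ is $\mu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, with $\mu>0$ and $\nu\ge0$, each space carrying its own norm. Assume that the minima in \eqref{eq:x} and \eqref{eq:y} are attained, and that for some $M>0$ and all $x,x'\in\XX$ and $y,y'\in\YY$,
\begin{equation}\label{eq:coupling}
g(x,y)-g(x,y')-g(x',y)+g(x',y')\le M\|x-x'\|\,\|y-y'\| .
\end{equation}

\begin{theorem}\label{thm:general}
If $M^2\alpha_t^2\le\mu A_t(\beta/\eta+\nu A_{t-1})$ for all $t\le T$, then the output of \eqref{eq:x} and \eqref{eq:y} satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
The end of the previous proof used only \eqref{eq:line}, \eqref{eq:y} and Jensen's inequality, so it suffices to check \eqref{eq:line}. Put $b:=\|y_t-y_{t-1}\|$ and $\delta_t:=\frac12(\beta/\eta+\nu A_{t-1})b^2$. Steps (a) and (b) are as before, since $F_{t-1}(x_t,\cdot)$ now has modulus $\beta/\eta+\nu A_{t-1}$. Up to a constant, $F_t(\cdot,y_t)$ is the $\mu A_t$-strongly convex objective of \eqref{eq:x} plus $\alpha_t(g(\cdot,y_t)-g(\cdot,y_{t-1}))$. With $a:=\|x-x_t\|$, the bounds \eqref{eq:growth} and \eqref{eq:coupling} give step (c):
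\[
F_t(x_t,y_t)-F_t(x,y_t)\le-\frac{\mu A_t}2a^2+\alpha_tMab\le\frac{M^2\alpha_t^2b^2}{2\mu A_t}\le\delta_t.\qedhere
\]
\end{proof}

The choice $\alpha_t=t$ with $\eta\le\beta\mu/(2M^2)$ is always admissible, and gives the rate $O(1/T^2)$. The conjugate of an $L$-smooth convex function on $\reals^d$ is $\frac1L$-strongly convex in the dual norm \citep{KST09}, so the FW game has $\mu=1/L$ and $M=1$. Hence Theorem~\ref{thm:main} also holds for a compact convex $\XX\subseteq\operatorname{dom}f^*$ that omits some gradients.

If $\nu>0$, put $q:=\sqrt{\mu\nu}/M$ and take $\eta=\beta\mu/M^2$, $\alpha_1=1$ and $\alpha_t=qA_{t-1}$ for $t\ge2$. These weights are admissible and $A_T=(1+q)^{T-1}$, so \eqref{eq:main} is a linear rate. The linear-rate theorems of \citet{ALLW18} concern other dynamics, and we do not reprove them. Nor do we claim the rates of this section as new. See \citet{CP11} and \citet{SWD21} for bilinear coupling, \citet{HA21} for $O(1/T^2)$ with general coupling, and \citet{WA18} for geometric weights.

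\appendix

\section{Proof of Corollary~\ref{cor:fw}}\label{app:cor}

\begin{proof}
Take $x=\nabla f(\bar y)$ in \eqref{eq:main}. By \eqref{eq:fenchel} we have $-g(x,\bar y)=f(\bar y)$ and $g(\bar x,y)\ge-f(y)$, which gives the bound. For $R=\gamma_\YY^2$ we have $0\le R\le1$ on $\YY$. As noted in step (c), $x_t$ is the best response to a point $u$ known before round $t$, so it is the single gradient $\nabla f(u)$.

The computation of $y_t$ is due to \citet{ALLW18}, and we include it for completeness. Let $p:=\sum_{s\le t}\alpha_sx_s$, so that $y_t$ minimizes $\eta\lr{p}{y}+\gamma_\YY^2(y)$ over $\YY$. One linear optimization returns $\hat y\in\argmin_{y\in\YY}\lr{p}{y}$. Set $m:=\eta\lr{p}{\hat y}$, which is at most $0$ because $0\in\YY$. Then $\rho:=\min\{1,-m/2\}$ minimizes $rm+r^2$ over $r\in[0,1]$. Since $\YY$ is compact, each $y\in\YY$ lies in $r\YY$ for $r=\gamma_\YY(y)\in[0,1]$. Therefore
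\[
\eta\lr{p}{y}+\gamma_\YY^2(y)\ \ge\ rm+r^2\ \ge\ \rho m+\rho^2\ \ge\ \eta\lr{p}{\rho\hat y}+\gamma_\YY^2(\rho\hat y).
\]
As $\rho\hat y\in\YY$ and the minimizer is unique, $y_t=\rho\hat y$.
\end{proof}

\end{document}
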